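\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}[1]{\mathsf{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{When are finite-time Lyapunov exponents Gaussian? The case of centered white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous products of random transformations are considered in a connected semisimple Lie group with finite center and no compact factors. The noise is white, Gaussian and centered, and its covariance is arbitrary as long as its range generates the Lie algebra. Let $a(t)$ be the Abelian Iwasawa component of the product and $\rho$ the half-sum of the positive roots. It is shown that the variance of $\rho(\log a(t))$ grows at least as fast as its mean, and that the two rates are equal if and only if the generalized Lyapunov exponent is quadratic. This happens exactly when, after a conjugation, the strain is isotropic and its correlation with the rotation satisfies one linear vector equation; $\log a(t)$ is then a Brownian motion with drift. In $\mathrm{SL}(n,\R)$, lognormal growth of $l$-dimensional volumes for a single $l$ already forces the same conclusion, except when $n\ge4$ and $l\in\{1,n/2,n-1\}$. Counterexamples are given in all these exceptional cases.
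\end{abstract}

\section{Introduction}

The stretching of fluid elements, the transmission through a disordered wire and the separation of nearby chaotic orbits are often modeled by the linear equation
\begin{equation}\label{lang}
\dot g(t)=X(t)\,g(t),\qquad g(0)=e,
\end{equation}
where $X(t)$ is a Gaussian white noise with values in the Lie algebra $\al g$ of a semisimple group $G$. In the Iwasawa decomposition $g=kan$, the Abelian factor records the growth of lengths, areas and higher volumes, and $t^{-1}\log a(t)$ is the finite-time Lyapunov spectrum along a flag.

For isotropic noise the model is solvable \cite{mm74,lejan85,newman86}. Gamba \cite{gamba03} treated all semisimple algebras at once, for the covariances built from the Killing form and a Cartan involution. He found that $\log a(t)$ is exactly Gaussian, with a mean proportional to the half-sum $\rho$ of the positive roots, and pointed out that this is not obvious, the decomposition being nonlinear. Here I ask the converse question. \emph{For which covariances does the Gaussianity of the noise survive the Iwasawa decomposition?}

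On the scale $\sqrt t$ the question is empty, since the central limit theorem holds under very general conditions \cite{bq16}. It concerns the higher cumulants, that is, the generalized Lyapunov exponent
\begin{equation}\label{gle}
\Lambda(\xi)=\lim_{t\to\infty}\frac1t\log\E\e^{\xi(\log a(t))}=\xi(\lambda)+\tfrac12\Sigma(\xi)+O(|\xi|^3).
\end{equation}
Here $\lambda$ is the Lyapunov spectrum and the quadratic form $\Sigma$ is its asymptotic covariance. Away from isotropy $\Lambda$ is the leading eigenvalue of a differential operator, and it is seldom explicit. Results are available mainly for $\mathrm{SL}(2,\R)$ \cite{cdg07,cltt13,ctt19,texier20}, while the work on general dimension in Ref.~\cite{iksz22} relaxes the Gaussianity of the noise and keeps isotropy. I know of no classification of the covariances for which $\Lambda$ is quadratic.

Such a classification is obtained here under the following standing assumptions. The group is connected, with finite center and no compact factors. The noise is centered, in the Stratonovich sense, and the range of its covariance generates $\al g$. Then
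\begin{equation}\label{intro}
\Sigma(\rho)\ge\rho(\lambda),
\end{equation}
and this single comparison of a variance with a mean decides the question (Theorem~\ref{main}). If the inequality is strict, infinitely many cumulants of $\rho(\log a(t))$ grow linearly with time. If it is an equality, there is a Cartan involution for which the strain (the symmetric part of the noise) is isotropic, and the variables $a(t),n(t)$ have the same law as in Ref.~\cite{gamba03}, up to a time scale on each simple factor. The rotational part of the noise may be anisotropic, and it may be correlated with the strain subject to one linear vector equation.

A part of the spectrum can be Gaussian without the whole being so. For $\mathrm{SL}(n,\R)$, Theorem~\ref{volumes} determines all the noises for which $l$-dimensional volumes grow lognormally. In dimensions two and three, lognormal stretching of lines forces isotropy. From dimension four on it does not, whereas lognormal growth of $l$-volumes does whenever $l\ne1,n/2,n-1$.

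Inequality (\ref{intro}) is an instance of a known principle. The quantity $2\rho(\lambda)$ is an entropy production, or Fisher information, of the induced diffusion on the flag manifold (\emph{cf.}\ Ref.~\cite{bbp22}, and Ref.~\cite{llz26} for recent lower bounds on exponents based on this fact). In this language (\ref{intro}) is the thermodynamic uncertainty relation \cite{bs15,ghpe16}. Pigolotti \emph{et al.}\ \cite{pnrj17} showed that the relation is saturated only when the local rate of entropy production does not fluctuate. Similarly, Ledrappier \cite{ledrappier90} showed that equality between the entropy and four times the bottom of the spectrum characterizes asymptotic harmonicity in negative curvature. Such conditions are differential equations for an unknown stationary density. The contribution of the present work is to solve them: they force the density to be invariant under a maximal compact subgroup, although no symmetry of the noise is assumed. Noises with non-zero mean are not treated.

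The plan is the following. Sec.~\ref{due} introduces the process and its positive eigenfunctions. Sec.~\ref{tre} proves (\ref{intro}) and its analogues for partial flags. In Sec.~\ref{quattro} the Weyl symmetry is used to spread the equality from the direction $\rho$ to all directions. In Sec.~\ref{cinque} the compact subgroup is reconstructed, first in rank one and then in general. The classification is stated and its proof completed in Sec.~\ref{sei}, and Sec.~\ref{sette} deals with $\al{sl}(n,\R)$ and $\al{sp}(n,\R)$. The standard facts of Lie theory which are needed are listed in the Appendix.

\section{Random walks with arbitrary covariance\label{due}}

Let $G$ be a connected semisimple Lie group with finite center and no compact factors. Fix a Cartan decomposition $\al g=\al k+\al p$ and an Iwasawa decomposition
\[
g=k\,\exp H(g)\,n,\qquad H(g)\in\al a .
\]
Further notation is explained in the Appendix. For $\xi\in\al a^*$ and an $\al a$-valued function $\Phi$, the composition $\xi\circ\Phi$ is written $\xi\Phi$.

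Every centered Gaussian white noise on $\al g$ has the form $X(t)=\sum_iX_i\,\dot b_i(t)$, with finitely many $X_i\in\al g$ and independent standard Brownian motions $b_i$. Its covariance is $\sum_iX_i\otimes X_i$. It is assumed throughout that
\begin{equation}\label{horm}
\text{the }X_i\text{ generate }\al g\text{ as a Lie algebra.}
\end{equation}
This holds in particular for every non-degenerate covariance. Eq.~(\ref{lang}) is read in the Stratonovich sense. Letting $(Xf)(g)=\frac{\dd}{\dd s}f(\e^{sX}g)|_{s=0}$, define
\[
\mathcal T_tf(g)=\E f(g(t)g),\qquad L=\frac12\sum_iX_i^2,\qquad \Gamma(f,f')=\sum_iX_if\,X_if' ,
\]
and $\Gamma(f)=\Gamma(f,f)$. The operator $L$ generates $\mathcal T_t$, and
\begin{equation}\label{chain}
\e^{-f}L\e^f=Lf+\tfrac12\Gamma(f).
\end{equation}
By (\ref{horm}), $\Gamma(f)$ vanishes identically only if $f$ is constant.

Let $\Theta$ be a set of simple roots and let $\xi\in\al a^*$ be orthogonal to $\Theta$. A function on $G$ is said to be of type $(\xi,\Theta)$ if
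\[
f(g\,kan)=\e^{\xi(\log a)}f(g)\qquad(k\in K_\Theta,\ a\in A,\ n\in N).
\]
An example is $\e^{\xi H}$. Denote by $\mathcal E^\Theta_\xi$ the space of smooth functions of this type. The symbol $\Theta$ is dropped when the set is empty, in which case $K_\Theta=M$. Since the noise acts on the left, $X_i$ and $\mathcal T_t$ preserve types. By (\ref{invint}) one can integrate by parts, because
\begin{equation}\label{parts}
\int_KXf\,\dd k=0\qquad\text{for }f\in\mathcal E^\Theta_{-2\rho_\Theta},\ X\in\al g .
\end{equation}

The next lemma is standard (see Ref.~\cite{aop86} for the projective case).

\begin{lemma}\label{perron}
The limit (\ref{gle}) exists. For $\xi\perp\Theta$ there is a positive $u_\xi\in\mathcal E_\xi^\Theta$ with $u_\xi(e)=1$ and $Lu_\xi=\Lambda(\xi)u_\xi$. For every positive continuous $f$ of type $(\xi,\Theta)$, the functions $\e^{-t\Lambda(\xi)}\mathcal T_tf$ converge uniformly on $K$ to a positive multiple of $u_\xi$. Both $\Lambda(\xi)$ and $u_\xi$ depend analytically on $\xi$, and
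\begin{equation}\label{cumul}
j\text{-th cumulant of }\xi H(g(t))=t\,\frac{\dd^j}{\dd s^j}\Lambda(s\xi)\Big|_{s=0}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Dividing by $\e^{\xi H}$, one identifies $\mathcal E^\Theta_\xi$ with the smooth functions on the compact connected manifold $G/P_\Theta$, and $L$ with $\frac12\sum_i(X_i+X_i\xi H)^2$. By (\ref{horm}) and H\"ormander's theorem, $\mathcal T_t$ maps continuous functions to smooth ones for $t>0$, and is therefore compact. By the support theorem it maps non-zero non-negative functions to positive ones. The Krein--Rutman theorem then gives a simple leading eigenvalue, a positive eigenfunction and a spectral gap.

The operator $\mathcal T_1$ is an entire function of $\xi$. Analytic perturbation theory gives the analyticity of $\Lambda$ and $u_\xi$, the latter in every $C^j$ norm by hypoellipticity. It also gives $\E\e^{\xi H(g(t))}=\e^{t\Lambda(\xi)}(c(\xi)+O(\e^{-\gamma t}))$ with $c(0)=1$ and $\gamma>0$, uniformly for complex $\xi$ near $0$. This implies (\ref{cumul}).
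\end{proof}

In particular, \emph{every positive continuous eigenfunction of the semigroup of type $\xi$ is a multiple of $u_\xi$}, and $u_\xi$ does not depend on $\Theta$. This uniqueness will be used repeatedly. It shows for instance that $\Lambda$ is unchanged by a conjugation $g(t)\to g_0^{-1}g(t)g_0$, since $g\mapsto u_\xi(g_0g)$ is an eigenfunction for the conjugated process. Conjugating the noise is the same as changing the Cartan involution.

One may prefer to define finite-time exponents through singular values, that is, through the Cartan projection $\kappa(g(t))$. For dominant $\xi$, inequality (\ref{cartan}) shows that the limit (\ref{gle}) is unchanged when $\log a(t)$ is replaced by $\kappa(g(t))$. The two projections also obey the same central limit theorem \cite[Ch.~13]{bq16}. Hence $\lambda$, $\Sigma$ and, by analyticity, the property that $\Lambda$ is quadratic have the same meaning for both definitions.

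\section{Decomposition of the variance\label{tre}}

Fix a proper subset $\Theta$ of the simple roots and let $p=u_{-2\rho_\Theta}$. Integrating the eigenvalue equation and using (\ref{parts}), one finds
\begin{equation}\label{zero}
\Lambda(-2\rho_\Theta)=0,\qquad Lp=0 .
\end{equation}
Thus $p$ is the stationary density on $G/P_\Theta$. For $f\in\mathcal E_0^\Theta$ let $\langle f\rangle=\int_Kfp\,\dd k/\int_Kp\,\dd k$, and put $\phi_0=-\frac12\log p$. Integration by parts and (\ref{chain}) give
\begin{equation}\label{stat}
\langle Lf\rangle=0,\qquad\langle\Gamma(\phi_0,f)\rangle=0,\qquad L\phi_0=\Gamma(\phi_0).
\end{equation}

Now expand $\log u_{s\rho_\Theta}=s\phi+s^2\chi+O(s^3)$. Under right multiplication by $K_\Theta AN$ the function $\phi$ transforms in the same way as $\phi_0$, while $\chi$ is invariant. So both $\chi$ and $\psi=\phi-\phi_0$ belong to $\mathcal E_0^\Theta$. The first two orders of the eigenvalue equation read
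\[
L\phi=\rho_\Theta(\lambda),\qquad 2L\chi+\Gamma(\phi)=\Sigma(\rho_\Theta).
\]
Averaging them with the help of (\ref{stat}), one gets
\[
\rho_\Theta(\lambda)=\langle L\phi_0\rangle=\langle\Gamma(\phi_0)\rangle,\qquad
\Sigma(\rho_\Theta)=\langle\Gamma(\phi_0+\psi)\rangle=\langle\Gamma(\phi_0)\rangle+\langle\Gamma(\psi)\rangle .
\]
Therefore
\begin{equation}\label{tur}
\Sigma(\rho_\Theta)=\rho_\Theta(\lambda)+\langle\Gamma(\psi)\rangle\ \ge\ \rho_\Theta(\lambda).
\end{equation}
For empty $\Theta$ this is (\ref{intro}).

\begin{lemma}\label{line}
Equality holds in (\ref{tur}) if and only if $s\mapsto\Lambda(s\rho_\Theta)$ is a polynomial. In that case, for all real $s$,
\begin{equation}\label{powers}
u_{s\rho_\Theta}=\e^{s\phi_0},\qquad\Lambda(s\rho_\Theta)=\tfrac12\,\rho_\Theta(\lambda)\,s(s+2).
\end{equation}
\end{lemma}

\begin{proof}
If equality holds, $\psi$ is constant, so that $\Gamma(\phi_0)=L\phi_0=\rho_\Theta(\lambda)$ everywhere. By (\ref{chain}) each $\e^{s\phi_0}$ is then an eigenfunction, and (\ref{powers}) follows.

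Conversely, by the maximum principle $\Lambda(\xi)$ lies between the minimum and the maximum of $L\xi H+\frac12\Gamma(\xi H)$, so it grows at most quadratically. If $\Lambda(s\rho_\Theta)$ is a polynomial, it has degree at most two and, by (\ref{zero}), vanishes at $s=0$ and $s=-2$. It is then a multiple of $s(s+2)$, whose first two derivatives at $0$ are equal.
\end{proof}

\section{Decomposition of the generalized Lyapunov exponent\label{quattro}}

In this section and the next one $\Theta$ is empty, unless stated otherwise. Let $\alpha$ be a simple root and $(\eta,\alpha)>0$. The integral (\ref{inter}) is a positive operator which commutes with left translations, hence with $\mathcal T_t$. By uniqueness,
\begin{equation}\label{eigint}
\int_{N_\alpha}u_{-\rho-\eta}(gnw_\alpha)\,\dd n=c_\alpha(\eta)\,u_{-\rho-s_\alpha\eta}(g),
\end{equation}
and the two eigenvalues coincide. This is the familiar Weyl symmetry
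\begin{equation}\label{weyl}
\Lambda(w\eta-\rho)=\Lambda(\eta-\rho)\qquad(w\in W,\ \eta\in\al a^*).
\end{equation}

Let us expand around the center of symmetry. Put $u=u_{-\rho}$ and $[f]=\int_Kfu^2\dd k/\int_Ku^2\dd k$ for $f\in\mathcal E_0$, and let
\[
\tilde Lf=Lf+\Gamma(\log u,f)=\frac1{2u^2}\sum_iX_i\left(u^2X_if\right).
\]
If all the $X_if$ belong to $\mathcal E_0$, then (\ref{parts}) gives
\begin{equation}\label{sym}
[\psi\,\tilde Lf]=-\tfrac12[\Gamma(f,\psi)]\qquad(\psi\in\mathcal E_0).
\end{equation}
This applies to $\phi_\eta=\log(u_{\eta-\rho}/u)$, which satisfies
\begin{equation}\label{hj}
\tilde L\phi_\eta+\tfrac12\Gamma(\phi_\eta)=\Lambda(\eta-\rho)-\Lambda(-\rho).
\end{equation}
Averaging, and taking $\psi=1$ in (\ref{sym}), one obtains
\begin{equation}\label{avg}
\Lambda(\eta-\rho)-\Lambda(-\rho)=\tfrac12[\Gamma(\phi_\eta)] .
\end{equation}

Define $\Phi:G\to\al a$ by $\phi_\eta=\eta\Phi+O(|\eta|^2)$. It vanishes at $e$ and transforms like the Iwasawa projection:
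\begin{equation}\label{cov}
\Phi(g\,man)=\Phi(g)+\log a\qquad(m\in M,\ a\in A,\ n\in N).
\end{equation}
By (\ref{avg}), the gradient of $\Lambda$ at $-\rho$ is zero and its Hessian is $\tilde\Sigma(\eta)=[\Gamma(\eta\Phi)]$. By (\ref{weyl}), $\tilde\Sigma$ is $W$-invariant. The first order of (\ref{hj}) gives $\tilde L\Phi=0$. Since $\psi_\eta=\phi_\eta-\eta\Phi$ belongs to $\mathcal E_0$, (\ref{sym}) gives $[\Gamma(\eta\Phi,\psi_\eta)]=0$, and (\ref{avg}) becomes
\begin{equation}\label{decL}
\Lambda(\eta-\rho)=\Lambda(-\rho)+\tfrac12\tilde\Sigma(\eta)+\tfrac12[\Gamma(\psi_\eta)] .
\end{equation}
So $\Lambda$ lies above an isotropic paraboloid, and touches it only where $\psi_\eta$ is constant. (A related variational formula for periodic operators is due to Nadin \cite{nadin10}.)

\begin{lemma}\label{spread}
If $\Sigma(\rho)=\rho(\lambda)$, then $u_\xi=\e^{\xi\Phi}$ for every $\xi\in\al a^*$.
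\end{lemma}

\begin{proof}
By Lemma~\ref{line}, $\Lambda$ is quadratic along $\R\rho$, so the last term in (\ref{decL}) vanishes at $\eta=\rho$. The other terms are $W$-invariant, so it vanishes on the whole orbit $W\rho$. Since $\psi_\eta(e)=0$,
\begin{equation}\label{orbit}
u_{w\rho-\rho}=u\,\e^{(w\rho)\Phi}\qquad(w\in W).
\end{equation}
Taking $w=1$ gives $u=\e^{-\rho\Phi}$. Moreover, (\ref{hj}) and $\tilde L\Phi=0$ show that for each $g$ the quadratic form
\[
R_g(\eta)=\Gamma(\eta\Phi)(g)-\tilde\Sigma(\eta)
\]
vanishes on $W\rho$.

Such a form is $W$-invariant. Indeed, let $\alpha$ be a root and write $\eta=\eta'+\tau\alpha$ with $\eta'\perp\alpha$. In terms of the associated bilinear form,
\[
R_g(\eta)-R_g(s_\alpha\eta)=4\tau R_g(\eta',\alpha).
\]
On $W\rho$ one has $\tau\ne0$, because $\rho$ is regular. So the linear function $\eta\mapsto R_g(\eta',\alpha)$ vanishes on $W\rho$, and therefore on its span $\al a^*$.

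It follows that $R_g(\eta)=\sum_jr_j(g)|\eta_j|^2$, where $j$ runs over the simple factors of $\al g$, and that
\begin{equation}\label{sumr}
\sum_jr_j(g)\,|\rho_j|^2=0 .
\end{equation}
If $\al g$ is simple this gives $R_g=0$. In general, take for $w$ in (\ref{orbit}) the longest element of the $j$-th factor, obtaining $u_{-2\rho_j}=\e^{-2\rho_j\Phi}$. By Lemma~\ref{perron} this function is right invariant under the $K_\alpha$ of all the other factors. Hence $r_j$ is a function on the flag manifold of the $j$-th factor alone. The terms of (\ref{sumr}) depend on separate variables, so each one is constant, and the constant is zero because $[R_g(\eta)]=0$.

Thus $\Gamma(\eta\Phi)$ is constant for every $\eta$. Together with $\tilde L\Phi=0$, this makes $u\,\e^{\eta\Phi}=\e^{(\eta-\rho)\Phi}$ an eigenfunction of $L$.
\end{proof}

\section{Reconstruction of the compact subgroup\label{cinque}}

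The aim of this section is to identify $\Phi$ with an actual Iwasawa projection.

\begin{lemma}\label{round}
If $u_\xi=\e^{\xi\Phi}$ for every $\xi\in\al a^*$, there is $g_0\in G$ such that $\Phi(g_0g)-H(g)$ is constant.
\end{lemma}

The proof takes three steps. It uses only (\ref{cov}), (\ref{eigint}) and the fact that, for a simple root $\alpha$,
\begin{equation}\label{levi}
\xi\Phi\text{ is right invariant under }G_\alpha\text{ when }\xi\perp\alpha ,
\end{equation}
which follows from Lemma~\ref{perron} with $\Theta=\{\alpha\}$. A constant vector may be added to $\Phi$, at the cost of changing the constants in (\ref{eigint}).

\paragraph*{A duality relation.}
Fix a simple root $\alpha$, and write $w=w_\alpha$, $d=\frac12m_\alpha+m_{2\alpha}$ and $F=\e^{2\alpha\Phi}$. Take $\eta=(2s+d)\alpha$ in (\ref{eigint}), with $s>0$. Since $\rho-d\alpha\perp\alpha$, the factor $\e^{-(\rho-d\alpha)\Phi}$ cancels by (\ref{levi}), leaving
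\[
\int_{N_\alpha}F(gnw)^{-s-d}\,\dd n=c(s)F(g)^s .
\]
Let $D$ be the function (\ref{defD}) on $G_\alpha$. Replacing $g$ by $gh$ and using (\ref{compact}), one can rewrite this as
\begin{equation}\label{hls}
\int_{K_\alpha}D(h^{-1}k)^s\,F(gk)^{-s-d}\,\dd k=c'(s)\,F(gh)^s\qquad(g\in G,\ h\in G_\alpha).
\end{equation}
Equations of this form arise in sharp Hardy--Littlewood--Sobolev inequalities \cite{lieb83}. Here all values of $s$ are available at once, which allows an elementary solution.

Take the $s$-th root of (\ref{hls}) and let $s\to\infty$. The maximum over $k\in K_\alpha$ of $D(h^{-1}k)/F(gk)$ turns out to be $c_\alpha F(gh)$, with a constant $c_\alpha>0$ independent of $g$ and $h$. The simple roots are linearly independent, so by adding a constant vector to $\Phi$ one can make all the $c_\alpha$ equal to $1$. By homogeneity, then,
\begin{equation}\label{dual}
\max_{h'\in G_\alpha}\frac{D(h^{-1}h')}{F(gh)F(gh')}=1\qquad(g\in G,\ h\in G_\alpha),
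\end{equation}
and the maximum is attained. For $h=e$ this says that $\min_{n\in N_\alpha}F(gnw)=1/F(g)$. Combining it with (\ref{levi}), one gets
\begin{equation}\label{trop}
\min_{n\in N_\alpha}\eta\Phi(gnw_\alpha)=(s_\alpha\eta)\Phi(g)\qquad\text{whenever }(\eta,\alpha)\ge0 .
\end{equation}

\paragraph*{The rank one problem.}
Let $F_0=\e^{2\alpha H}$. I claim that
\begin{equation}\label{claim}
F(g)=F(gw)=1\quad\Longrightarrow\quad F(gh)=F_0(h)\ \text{ for all }h\in G_\alpha .
\end{equation}
Use the coordinates $\bar n=\exp(y+z)$ of (\ref{rankone}) on $\bar N_\alpha$, give weight $1$ to $y$ and weight $2$ to $z$, and put $f(y,z)=F(g\bar n)$.

By (\ref{hls}) with $s=1$, $f$ is a superposition of the functions $\bar n\mapsto D(\bar n^{-1}k)$. Almost every $k$ belongs to $\bar n'M_\alpha A_\alpha N_\alpha$ for some $\bar n'=\exp(y'+z')$, and then this function is a multiple of
\[
D(\bar n^{-1}\bar n')=|y'-y|^4+\left|z'-z-\tfrac12[y,y']\right|^2 .
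\]
It follows that $f$ is a multiple of $D=|y|^4+|z|^2$ plus a polynomial of weight at most $3$. As $\bar n\to\infty$, its image in the flag manifold of $G_\alpha$ tends to that of $w$, so $f/D\to F(gw)/D(w)=1$. The coefficient of $D$ is therefore $1$.

Now apply (\ref{dual}) with $h'=\bar n$, taking first $h=e$ and then $h=w$. Since $D(w^{-1}\bar n)=1$, one finds
\[
f\ge D,\qquad f\ge1=f(0,0).
\]
By the first inequality the part of $f$ of weight $3$ is non-negative. It is odd in $y$, so it vanishes. By the second inequality $f$ has no linear term in $y$ or in $z$. Hence
\[
f(y,z)=|y|^4+|z|^2+v(y)+1
\]
for some quadratic form $v$. For $|y|=1$, (\ref{dual}) with $h=\exp(-y)$ and $h'=\exp y$ gives $16\le(2+v(y))^2$, where $2+v(y)=f(y,0)>0$. So $v(y)\ge2|y|^2$ for all $y$. By (\ref{rankone}) this means $f\ge F_0$ on $\bar N_\alpha$. By homogeneity and density, $F(gh)\ge F_0(h)$ on all of $G_\alpha$.

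Finally, given $h$, choose $h'$ attaining the maximum in (\ref{dual}). By (\ref{DF}),
\[
F(gh)F(gh')=D(h^{-1}h')\le F_0(h)F_0(h') .
\]
Neither factor on the left is smaller than the corresponding factor on the right, so $F(gh)=F_0(h)$. This proves (\ref{claim}).

\paragraph*{Gluing the simple roots.}
Write the longest element of $W$ as a reduced word $s_{\alpha_1}\cdots s_{\alpha_J}$, with representative $w_0=w_{\alpha_1}\cdots w_{\alpha_J}$. If $\eta$ is dominant, then $(s_{\alpha_{j+1}}\cdots s_{\alpha_J}\eta,\alpha_j)\ge0$ for each $j$. So one can use (\ref{bruhat}) and apply (\ref{trop}) $J$ times, starting from the right:
\begin{equation}\label{trop0}
\min_{n\in N}\eta\Phi(gnw_0)=(w_0\eta)\Phi(g)\qquad(\eta\text{ dominant}).
\end{equation}
The minimum is attained. Consider the set
\[
\mathcal O=\{g\in G:\ \Phi(g)=\Phi(gw_0)=0\}.
\]
It is stable under right multiplication by $M$ and by $w_0$, since $w_0$ normalizes $M$ and $w_0^2\in M$.

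The set $\mathcal O$ is not empty. Take $g=e$ and a strictly dominant $\eta$ in (\ref{trop0}), and let $n_1$ be a minimizer. The linear function $\eta'\mapsto\eta'\Phi(n_1w_0)-(w_0\eta')\Phi(n_1)$ is non-negative on the dominant chamber and vanishes at an interior point. It therefore vanishes identically, which means $\Phi(n_1w_0)=w_0^{-1}\Phi(n_1)$. By (\ref{cov}), $n_1\exp(-\Phi(n_1))\in\mathcal O$.

Now let $g\in\mathcal O$ and let $\eta$ be dominant. Applying (\ref{trop0}) at the point $gw_0^{-1}$ gives $\eta\Phi(g\bar n)\ge0$ for all $\bar n\in\bar N$, with equality at $\bar n=e$. Applying (\ref{trop}) at the point $gw_\alpha^{-1}$ then gives
\[
(s_\alpha\eta)\Phi(gw_\alpha^{-1})=\min_{\bar n\in\bar N_\alpha}\eta\Phi(g\bar n)=0 .
\]
The dominant $\eta$ span $\al a^*$ and $w_\alpha^2\in M$, so $\Phi(gw_\alpha)=0$. By (\ref{claim}) and (\ref{levi}),
\[
\Phi(gk)=0\qquad\text{for all }k\in K_\alpha\text{ and all simple }\alpha .
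\]
The same holds with $gw_0\in\mathcal O$ in place of $g$. Since $w_0^{-1}K_\alpha w_0=K_{\alpha^*}$ for the simple root $\alpha^*=-w_0\alpha$, one also has $\Phi(gkw_0)=0$ for $k\in K_\alpha$. Thus $gk\in\mathcal O$.

So $\mathcal O$ is stable under $M$ and all the $K_\alpha$, which generate $K$. For any $g_0\in\mathcal O$ one has $\Phi(g_0k)=0$ on $K$, and by (\ref{cov}) $\Phi(g_0g)=H(g)$ on $G$. This completes the proof of Lemma~\ref{round}.\qed

\section{Statistics of Lyapunov exponents\label{sei}}

It remains to translate the result in terms of the covariance. Split the noise into rotation and strain, $X_i=K_i+P_i$ with $K_i\in\al k$ and $P_i\in\al p$, and let
\begin{equation}\label{QZ}
Q(Y)=\sum_iB(P_i,Y)^2\quad(Y\in\al p),\qquad Z=\sum_i[K_i,P_i]\in\al p .
\end{equation}
Both depend only on the covariance. The form $Q$ is the covariance of the strain, and $Z$ is a contraction of its correlation with the rotation. If $f$ is left $K$-invariant, then $K_if=0$ and $K_iP_if=-[K_i,P_i]f$, so that
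\begin{equation}\label{Lsym}
Lf=\frac12\sum_iP_i^2f-\frac12Zf .
\end{equation}
Let us call the noise \emph{isotropic} if $Q$ is $\Ad(K)$-invariant and $Z=0$. The covariance of the rotation is not restricted by this definition.

\begin{theorem}\label{main}
Let $G$ be a connected semisimple Lie group with finite center and no compact factors, and let $g(t)$ be driven by a centered Gaussian white noise satisfying (\ref{horm}). Then $\Sigma(\rho)\ge\rho(\lambda)$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma(\rho)=\rho(\lambda)$;
\item[(b)] all but finitely many cumulants of $\rho(\log a(t))$ stay bounded as $t\to\infty$;
\item[(c)] $\Lambda$ is a quadratic polynomial on $\al a^*$;
\item[(d)] after a conjugation, $\log a(t)$ is a Brownian motion with constant drift;
\item[(e)] after a conjugation, the noise is isotropic.
\end{enumerate}
\end{theorem}

\begin{proof}
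The inequality is (\ref{tur}). The implication (d)$\Rightarrow$(c) is immediate from (\ref{gle}), and (c)$\Rightarrow$(b) follows from (\ref{cumul}). If (b) holds, the analytic function $\Lambda(s\rho)$ is a polynomial by (\ref{cumul}), and Lemma~\ref{line} gives (a).

For the other two implications, note that $\Gamma(\xi H)$ and $LH$ are functions on $K/M$, and that by (\ref{diffH})
\begin{equation}\label{GQ}
\Gamma(\xi H)(k)=Q(\Ad(k)H_\xi),\qquad (Z\,\xi H)(k)=B(Z,\Ad(k)H_\xi).
\end{equation}
Moreover, if $Q$ is invariant, the operator $\sum_iP_i^2$ commutes with left translations by $K$, so that $\sum_iP_i^2H$ is constant.

Assume (a). By Lemmas~\ref{spread} and \ref{round}, after a conjugation all the $\e^{\xi H}$ are eigenfunctions. Thus $L\xi H+\frac12\Gamma(\xi H)$ is constant for every $\xi$, and so are its linear and quadratic parts. Since $\al p=\Ad(K)\al a$, (\ref{GQ}) shows that $Q$ is invariant. By (\ref{Lsym}), $B(Z,\Ad(k)H_\xi)$ is then independent of $k$. Its average over $K$ is zero, because $\al p$ has no non-zero $K$-fixed vector. Hence $Z=0$, which proves (e).

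Finally, for isotropic noise both $LH$ and $\Gamma(\xi H)$ are constant. It\^o's formula and L\'evy's characterization of Brownian motion give (d).
\end{proof}

For isotropic noise, $Q$ is a positive multiple of $B$ on each simple factor, and (\ref{weyl}) gives
\[
\Lambda(\xi)=\tfrac12Q(H_{\xi+\rho})-\tfrac12Q(H_\rho).
\]
By (\ref{Lsym}), $Kg(t)$ is the Brownian motion of an invariant metric on $K\backslash G$. The law of the pair $(a(t),n(t))$ therefore depends on $Q$ alone. For simple $G$ it is the law studied in Ref.~\cite{gamba03}, where $Q=B/(\mu-\nu)$, and the description given there of the freezing of the shear variables applies unchanged. In this sense that model exhausts the Gaussian case, within the class of noises considered here.

\section{Examples\label{sette}}

Write $\lambda=(\lambda_1,\dots,\lambda_n)$ in the usual diagonal coordinates $e_j$ of $\al a$, and let $\omega_l=e_1+\dots+e_l$. For the two groups below, $\e^{\omega_lH(g)}$ is the volume of the parallelepiped spanned by the first $l$ columns of $g$.

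\paragraph*{The case of $\al{sl}(n,\R)$.}
Let $1\le l\le n-1$ and let $\Theta$ consist of all the simple roots but the $l$-th. Then $G/P_\Theta$ is the Grassmannian of $l$-planes and $\rho_\Theta=\frac n2\omega_l$. Let
\[
q(Y)=\sum_i(\Tr P_iY)^2
\]
for every symmetric matrix $Y$. This form depends only on the traceless part $Y_0$ of $Y$, and is proportional to $Q(Y_0)$.

\begin{theorem}\label{volumes}
For a centered Gaussian white noise on $\al{sl}(n,\R)$ satisfying (\ref{horm}),
\begin{equation}\label{vol}
\Sigma(\omega_l)\ge\frac2n\,(\lambda_1+\dots+\lambda_l),
\end{equation}
with equality if and only if $\Lambda(s\omega_l)$ is quadratic in $s$. Moreover:
\begin{enumerate}
\item[(i)] Equality holds if and only if, after a conjugation, $Z=0$ and $q$ is constant on the orthogonal projectors of rank $l$. The logarithm of any $l$-volume is then a Brownian motion with drift.
\item[(ii)] If $n\le3$, or if $l\notin\{1,n/2,n-1\}$, equality implies that a conjugate of the noise is isotropic.
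\item[(iii)] For every other pair $(n,l)$ there is a noise which gives equality and has no isotropic conjugate.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is (\ref{tur}) together with Lemma~\ref{line}.

(i) Assume equality. By (\ref{powers}), $u_{s\omega_l}=U^s$, where $U$ is a positive even function of non-zero decomposable $l$-vectors $x$, homogeneous of degree one. By Lemma~\ref{perron}, $U^2$ is a limit of multiples of $\E|g(t)x|^2$. It is therefore the restriction of a quadratic form on $\bigwedge^l\R^n$.

Let $f=u_{-l\omega_1}$, a positive even function on $\R^n\setminus\{0\}$ of degree $-l$. Its Radon transform
\[
\mathcal Rf(v_1\wedge\dots\wedge v_l)=\int_{S^{l-1}}f(\vartheta_1v_1+\dots+\vartheta_lv_l)\,\dd\vartheta
\]
is well defined and has degree $-1$. Since $\mathcal R$ commutes with $G$, uniqueness shows that $\mathcal Rf$ is a multiple of $U^{-1}$.

Let $V$ be a subspace of dimension $l+1$. Every element of $\bigwedge^lV$ is decomposable, so $U^2$ is a positive definite quadratic form on $\bigwedge^lV$. Every such form is the squared $l$-volume of some Euclidean norm $|\cdot|_V$ on $V$. Thus, on $V$, the Radon transforms of $f$ and of $|\cdot|_V^{-l}$ are proportional. The Funk transform is injective on even functions \cite[Introduction, \S4]{helgason84} (for $l=1$ this is trivial), so $f^{-2/l}$ is a quadratic form on $V$. Every plane lies in some $V$, so $f^{-2/l}$ satisfies the parallelogram law and is a quadratic form on $\R^n$. It follows that $U$ is proportional to the $l$-volume of a Euclidean structure. After a conjugation $U=\e^{\omega_lH}$, and both $\Gamma(\omega_lH)$ and $L\omega_lH$ are constant.

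Let us compute these two functions at $k\in K$. Let $\Pi$ be the projector on the first $l$ columns of $k$, and write matrices in the basis formed by the columns of $k$, with matrix units $E_{ab}$. Expanding $\frac12\log\det$ of the upper $l\times l$ block of $\e^{2sP}$ to second order gives
\[
P\,\omega_lH=\Tr P\Pi,\qquad P^2\omega_lH=2\sum_{a\le l<b}P_{ab}^2 .
\]
Hence $\Gamma(\omega_lH)=q(\Pi)$. Suppose that this is constant. Rotating $\Pi$ in the plane $(a,b)$, $a\le l<b$, and differentiating twice, one finds
\[
q(E_{ab}+E_{ba})=2q(\Pi,E_{aa}-E_{bb}).
\]
The sum of the matrices $E_{aa}-E_{bb}$ over $a\le l<b$ is $n\Pi-l\mathbf 1$. So (\ref{Lsym}) gives
\begin{equation}\label{drift}
L\omega_lH=\frac14\sum_{a\le l<b}q(E_{ab}+E_{ba})-\frac12\Tr Z\Pi=\frac n2\,q(\Pi)-\frac12\Tr Z\Pi .
\end{equation}
This is constant if and only if $Z=0$, which proves the necessity of the conditions. Conversely, when they hold, every logarithmic $l$-volume is a Brownian motion with variance rate $q(\Pi)$ and drift $\frac n2q(\Pi)$, so (\ref{vol}) is an equality.

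(ii) Subtract from $q$ a multiple of $\Tr Y_0^2$, so as to obtain a form $q'$ which vanishes on projectors of rank $l$. It must be shown that $q'=0$. Fix any orthonormal basis and let $q_{ab}=q'(E_{aa},E_{bb})$. Then $\sum_bq_{ab}=0$, and consequently
\begin{equation}\label{cut}
\sum_{a\in I,\ b\notin I}q_{ab}=0\qquad\text{whenever }|I|=l .
\end{equation}
For $n=2$ this says that $q_{12}=0$.

If $2\le l\le n-2$, take four distinct indices $a,b,c,d$ and a set of $l-2$ further indices. Complete this set in turn by $\{a,c\}$, $\{a,d\}$, $\{b,c\}$, $\{b,d\}$. The alternating sum of $q'$ over the four projectors gives $q_{ac}-q_{ad}-q_{bc}+q_{bd}=0$. Hence $r_a=\frac12(q_{ab}+q_{ac}-q_{bc})$ does not depend on the choice of distinct $b,c\ne a$, and $q_{ab}=r_a+r_b$ for $a\ne b$. For $n=3$ such a representation exists automatically. Now (\ref{cut}) becomes
\[
(n-2l)\sum_{a\in I}r_a+l\sum_{a=1}^nr_a=0 .
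\]
Since $n\ne2l$, the $r_a$ are all equal, and therefore zero. So $q'$ vanishes on the matrices which are diagonal in the chosen basis. The basis was arbitrary, so $q'=0$.

(iii) Let $n\ge4$. Take $K_i=0$, and choose a basis $P_i$ of $\al p$ such that
\begin{align*}
q(Y)&=\Tr Y_0^2+\epsilon\,(Y_{12}Y_{34}-Y_{13}Y_{24})&&\text{if }l=1\text{ or }l=n-1,\\
q(Y)&=\Tr(RY_0^2)&&\text{if }l=n/2 .
\end{align*}
Here $\epsilon\ne0$ is small and $R$ is a non-scalar positive definite matrix. Both forms are positive definite on $\al p$, so such a basis exists, and it satisfies (\ref{horm}). In the first form, the term in $\epsilon$ vanishes on $vv^{\mathrm{tr}}$ and on $\mathbf 1-vv^{\mathrm{tr}}$. In the second, $Y_0^2=\frac14\mathbf 1$ for projectors of rank $n/2$. So (i) applies, although neither form is $\Ad(K)$-invariant.

If the conjugate by $g_0$ were isotropic, both $|x|$ and $|g_0^{-1}x|$ would be multiples of $u_{\omega_l}$. All products of $l$ singular values of $g_0$ would then be equal, so $g_0\in K$. This is impossible, since conjugation by $K$ does not make $q$ invariant.
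\end{proof}

For $n=2$, inequality (\ref{vol}) says that the variance rate of $\log|g(t)v|$ is at least the Lyapunov exponent. Equality is the relation known in localization theory as single parameter scaling \cite{texier20}. Here $Z=0$ means that rotation and strain are independent. So for centered noise satisfying (\ref{horm}) the relation holds only for the conjugates of the two-parameter family of Ref.~\cite{gamba03}, including its limit without rotation.

\paragraph*{The case of $\al{sp}(n,\R)$.}
Removing the $l$-th simple root gives $\rho_\Theta=\frac12(2n-l+1)\,\omega_l$, so (\ref{tur}) reads
\[
\Sigma(\omega_l)\ge\frac{2}{2n-l+1}\,(\lambda_1+\dots+\lambda_l),\qquad l=1,\dots,n .
\]
By Theorem~\ref{main}, isotropy is detected by the combination $\rho=\sum_j(n-j+1)e_j$.

For $n\ge2$ it is not detected by the first exponent. Identify $\R^{2n}$ with $\mathbf C^n$, so that $K=\mathrm U(n)$ and $\al p$ consists of the maps $\zeta\mapsto S\bar\zeta$ with $S$ complex symmetric. Take $K_i=0$ and choose a real basis $S_i$ such that, for all complex symmetric $T$,
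\[
\sum_i\left(\mathrm{Re}\,\Tr S_i\bar T\right)^2=\Tr T\bar T+\epsilon\,\mathrm{Re}\,(T_{11}T_{22}-T_{12}^2),
\]
with $\epsilon\ne0$ small. The value of $q$ on the projector along a unit vector $\zeta$ is obtained by setting $T=\zeta\zeta^{\mathrm{tr}}$, and it equals $1$. The computation (\ref{drift}), done in dimension $2n$, does not use (\ref{horm}). It shows that $\log|g(t)\zeta|$ is a Brownian motion with variance rate $1$ and drift $n$.

On the other hand, the form is not invariant under $T\to\mathrm iT$, so the strain is not isotropic. As in the proof of (iii), the uniqueness of $u_{\omega_1}$ excludes an isotropic conjugate. The first finite-time exponent is thus exactly Gaussian, while infinitely many cumulants of $\rho(\log a(t))$ grow linearly with time.

\appendix

\section{Facts from Lie-Cartan theory}

The following results are standard; see Refs.~\cite{helgason78,helgason84,knapp86}.

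The Killing form is denoted by $B$. It induces the scalar product $(\,,\,)$ on $\al a^*$, and $H_\xi\in\al a$ is the vector dual to $\xi$. Roots are restricted roots, with root spaces $\al g^\alpha$ and multiplicities $m_\alpha$, and $\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha$. The Weyl group is $W$, the centralizer of $\al a$ in $K$ is $M$, and $\bar N$ is the subgroup opposite to $N$. Since $\al a$ is orthogonal to $\al k$ and $\al n$,
\begin{equation}\label{diffH}
(X\,\xi H)(k)=B(X,\Ad(k)H_\xi)\qquad(X\in\al g,\ k\in K).
\end{equation}
Write $g\in K\exp\kappa(g)K$, with $\kappa(g)$ in the closed positive chamber. For dominant $\xi$ there is $c_\xi>0$ such that
\begin{equation}\label{cartan}
c_\xi\,\e^{\xi\kappa(g)}\le\int_K\e^{\xi H(gk)}\,\dd k\le\e^{\xi\kappa(g)} .
\end{equation}

For a simple root $\alpha$, the spaces $\al g^{\pm\alpha}$ and $\al g^{\pm2\alpha}$ generate the Lie algebra of a connected subgroup $G_\alpha=K_\alpha A_\alpha N_\alpha$ of real rank one. Its half-sum of positive roots is $d\alpha$, with $d=\frac12m_\alpha+m_{2\alpha}$, and $\rho-d\alpha\perp\alpha$. Let $M_\alpha=M\cap K_\alpha$, and let $w_\alpha\in K_\alpha$ represent the reflection $s_\alpha$.

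For a set $\Theta$ of simple roots, $K_\Theta$ is the group generated by $M$ and the $K_\alpha$ with $\alpha\in\Theta$. It equals $K$ when $\Theta$ contains all the simple roots. The group $P_\Theta=K_\Theta AN$ is parabolic. Let $\rho_\Theta$ be the half-sum, with multiplicities, of the positive roots outside the span of $\Theta$; it is orthogonal to $\Theta$. Continuous functions of type $(-2\rho_\Theta,\Theta)$ are densities on $G/P_\Theta$, so that
\begin{equation}\label{invint}
\int_Kf(gk)\,\dd k=\int_Kf(k)\,\dd k\qquad(g\in G).
\end{equation}

If $f$ is continuous of type $-\rho-\eta$ and $(\eta,\alpha)>0$, the intertwining integral
\begin{equation}\label{inter}
g\mapsto\int_{N_\alpha}f(gnw_\alpha)\,\dd n
\end{equation}
converges absolutely and defines a continuous function of type $-\rho-s_\alpha\eta$ \cite[Ch.~VII]{knapp86}. For a reduced word one has
\begin{equation}\label{bruhat}
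Nw_{\alpha_1}\cdots w_{\alpha_J}N=N_{\alpha_1}w_{\alpha_1}\cdots N_{\alpha_J}w_{\alpha_J}N .
\end{equation}

In rank one, $G_\alpha$ is the disjoint union of $M_\alpha A_\alpha N_\alpha$ and $N_\alpha w_\alpha M_\alpha A_\alpha N_\alpha$. Its flag manifold is the one-point compactification of $\bar N_\alpha$, the point at infinity being the image of $w_\alpha$. If $f$ is continuous on $G_\alpha$ and of type $-2d\alpha$, then
\begin{equation}\label{compact}
\int_{N_\alpha}f(hnw_\alpha)\,\dd n=\mathrm{const}\cdot\int_{K_\alpha}f(k)\,\dd k\qquad(h\in G_\alpha).
\end{equation}
Define a continuous function on $G_\alpha$ by
\begin{equation}\label{defD}
D(nw_\alpha man')=\e^{2\alpha(\log a)},\qquad D=0\ \text{ on }M_\alpha A_\alpha N_\alpha .
\end{equation}
Then $D(h^{-1}h')$ is of type $2\alpha$ in each of the variables $h,h'$. For suitable Euclidean norms on $\al g^{-\alpha}$ and $\al g^{-2\alpha}$ (the latter space may be zero), and $\bar n=\exp(y+z)$ with $y\in\al g^{-\alpha}$, $z\in\al g^{-2\alpha}$,
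\begin{equation}\label{rankone}
\e^{2\alpha H(\bar n)}=(1+|y|^2)^2+|z|^2,\qquad D(\bar n)=|y|^4+|z|^2
\end{equation}
\cite[Ch.~IX, Thm.~3.8]{helgason78}. The second formula also follows from the first, since $D(h)$ is the limit of $\e^{-2\alpha(\log a)}\e^{2\alpha H(a^{-1}h)}$ as $\alpha(\log a)\to+\infty$ with $a\in A_\alpha$. In particular $D\le\e^{2\alpha H}$, so $D\le1$ on $K_\alpha$, and by homogeneity
\begin{equation}\label{DF}
D(h^{-1}h')\le\e^{2\alpha H(h)}\,\e^{2\alpha H(h')}\qquad(h,h'\in G_\alpha).
\end{equation}

\end{document}
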